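# Fast Rates in Gated Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a gated game, an inactive player observes nothing and cannot change its action. The known fast rates for learning in games rely on each player's last gradient predicting its next. A gate removes this guarantee, since the other players can travel far between two activations. This paper shows that fast rates survive nonetheless. We give a deterministic, uncoupled algorithm whose cumulative gated-regret is $O(\sqrt{N\log T\log\log T})$ in every smooth $N$-player convex game and under every gate. Conversely, a gate can force regret $\Omega(\sqrt{N\log T})$ on any algorithm. Constant regret, which is attainable in finite games without gates, is therefore impossible with them, already for three players with two actions each. Optimistic gradient descent has worst-case gated-regret of order $T^{1/3}$. The main tool is an online learner with optimal regret whose trajectory has square variation $O(\log T\log\log T)$ along *every subsequence*, against any adversary.

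## 1 Introduction

Gated games were introduced by Balduzzi [1] to model the units of a neural network. On each round a gate, such as a rectifier or a dropout mask, selects the active players. These incur a loss, receive a gradient and update their weights. The rest are left untouched. A player's *gated-regret* is its regret over its own active rounds.

For general convex losses, the guarantee in [1] is the adversarial one, of order $\sqrt T$. When everyone is always active, much more is possible. Optimistic algorithms use the last gradient as a prediction of the next, and their refinements achieve logarithmic [7] and even constant [9–11] regret. The prediction is good because nobody moves far in one round. However, ***a gated player compares gradients that may be arbitrarily many rounds apart***.

### 1.1 Questions about optimism and gates

The possibility of using optimism in neural nets is raised in passing in [1]. For gated games it leads to two questions which, to our knowledge, have not been studied.

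**Q1. Do fast rates survive gating?** The players have no common clock. A player does not know how long it was inactive, or who moved in the meantime.

**Q2. How little can a no-regret learner move?** The gate decides when a player is seen by the others. Short steps are then not enough. The trajectory has to look stable at every set of observation times.

### 1.2 Outline

#### 1.2.1 Square variation

The quantity connecting the two questions is the *square variation*
$$V(w_1,\dots,w_n):=\max_{1\le i_0<\dots<i_m\le n}\ \sum_{l=1}^m\|w_{i_l}-w_{i_{l-1}}\|^2 .$$
Standard analyses control only the sum over consecutive rounds. For example, a player that crosses its action set $n^{2/3}$ times, with steps of length $n^{-1/3}$, has consecutive sum of order $n^{1/3}$ but square variation of order $n^{2/3}$.

Our learner adds momentum at every spatial scale. If its trajectory has large square variation and its predictions are accurate, then the momentum makes its regret negative. The learner spends this surplus on halving its step size, which can happen only logarithmically often.

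#### 1.2.2 Summary of contribution

**C1. Theorem 1: optimal regret is compatible with square variation $O(\log T\log\log T)$.** The bound holds for all bounded sequences of gradients and predictions, in any dimension.

**C2. Theorems 2 and 3: the optimal gated-regret is $\sqrt{N\log T}$, up to a factor $\sqrt{\log\log T}$.** The algorithm needs no knowledge of the horizon, the smoothness constant or the number of players. The lower bound allows unlimited communication between players.

**C3. Proposition 1: regret over time windows has optimal rate exactly $T^{1/3}$.** This is also the best ordinary gated-regret of optimistic gradient descent with a fixed step size.

#### 1.2.3 Caveat

We do not close the $\sqrt{\log\log T}$ gap. The results concern regret and equilibria, and make no claim about critical points. They require Lipschitz gradients, which excludes deep rectifier nets, where downstream gates make gradients jump.

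In [1], losses depend only on the active players. Our main setting also lets them depend on the frozen actions of inactive players, and the lower bounds use this. Section 4.3 treats losses that depend on the active players alone and change arbitrarily with the active set.

### 1.3 Related work

Regret restricted to selected rounds goes back to sleeping experts [2]. Optimistic regret bounds are due to Chiang *et al* [3] and Rakhlin and Sridharan [4]; we use the single-projection update of [13]. In general-sum games, individual regret was reduced to $T^{1/4}$ in [5], to polylogarithmic in [6], and to $O(\log T)$ for convex games in [7]. Constant regret in finite games is obtained in [9–11]. In all of these results about games, every player observes every round.

The closest model is delayed feedback, where gradients are late rather than absent. Esposito *et al* [12] handle player-dependent delays in two-player zero-sum games by letting the players communicate which gradients have arrived.

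The idea of slowing down when regret is very negative is taken from Cautious Optimism [8]. Lemma 4 is a pathwise relative of the variation estimates of Taylor [14] and Lépingle [15]. Proving such estimates by trading strategies is an idea of Vovk [16], and the correspondence between martingale inequalities and regret bounds is developed in [17]. The $\cosh$ potential follows Pinelis [18]. The new step is to have the learner trade on *its own trajectory* and feed the position back into its update.

## 2 Warmup: Optimistic Gradient Descent

This section fixes the model and shows how a gate defeats the standard algorithm. Norms are Euclidean, and $c,C,T_0$ denote positive absolute constants.

### 2.1 Gated games

**Definition 1 (smooth convex game).** Player $j\in[N]$ has a compact convex action set $\mathcal H_j$ of diameter at most $D$. Its loss $\ell_j:\prod_{j'}\mathcal H_{j'}\to\mathbb R$ is convex and differentiable in its own action. For some set of *neighbors* $I_j\subseteq[N]$,
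$$\|\nabla_j\ell_j(w)\|\le G,\qquad \|\nabla_j\ell_j(w)-\nabla_j\ell_j(w')\|^2\le L^2\sum_{j'\in I_j}\|w_{j'}-w'_{j'}\|^2 .$$

> **Setting 1: Gated play.** On rounds $t=1,2,\dots$
> 1. The players hold a joint action $w^t$.
> 2. The gate sees $w^t$ and the history, and picks a possibly empty set $\mathcal A^t\subseteq[N]$.
> 3. Each $j\in\mathcal A^t$ observes $\nabla_j\ell_j(w^t)$ and chooses $w_j^{t+1}$.
> 4. Every other player observes nothing and keeps its action.

The cumulative **gated-regret** is
$$R_j(T):=\max_{u\in\mathcal H_j}\sum_{t\le T:\ j\in\mathcal A^t}\big(\ell_j(w^t)-\ell_j(u,w^t_{-j})\big).$$
In [1] it is divided by $T_j$, the number of active rounds. The **interval gated-regret** is the maximum of the same expression over all windows of consecutive rounds in $[T]$.

Definition 1 covers mixed extensions of finite games. It covers linear networks of any depth, trained on a fixed dataset with a smooth convex loss, when the gate chooses which units to update. It also covers the prediction game of [1] for one hidden layer of rectifier or maxout units, with a fixed example and a smooth convex loss. There, $\ell_j$ is the network's loss with $j$'s own gate held open.

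### 2.2 Optimism

Consider one player, and index *its own* rounds by $i$. It receives a hint $m_i$, plays $w_i\in\mathcal H$, and observes a gradient $g_i$. Write
$$e_i:=g_i-m_i,\qquad E:=\sum_i\|e_i\|^2,\qquad \mathrm{Reg}:=\max_{u\in\mathcal H}\sum_i\langle g_i,w_i-u\rangle ,$$
with $e_0=0$. By convexity, $\mathrm{Reg}$ bounds the gated-regret.

In Setting 1 we always take $m_1=0$ and $m_i=g_{i-1}$. The player can then compute $w_i$ at the end of its previous active round, and hold it while inactive.

**Lemma 1 (square variation controls prediction errors).** Up to round $T$, the errors of player $j$ satisfy
$$E\le G^2+L^2\sum_{j'\in I_j}V(w^1_{j'},\dots,w^T_{j'}).$$

*Proof.* Let $t_1<t_2<\cdots$ be the active rounds of $j$. Then $\|e_1\|\le G$, and for $i\geq2$ we have $\|e_i\|^2\le L^2\sum_{j'\in I_j}\|w_{j'}^{t_i}-w_{j'}^{t_{i-1}}\|^2$. Sum over $i$. ∎

The next lemma is the usual analysis of projected gradient descent, arranged so that the comparator is the last point of the trajectory.

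**Lemma 2 (perturbed gradient descent).** Suppose that $w_{s-1}\in\mathcal H$ and
$$w_i=\mathrm{Proj}_{\mathcal H}(w_{i-1}-\eta g_i+q_i-q_{i-1})\qquad(s\le i\le n).$$
Fix $u\in\mathcal H$, and set $w_{n+1}:=u$ and $d_i:=w_{i+1}-w_i$. Then
$$\eta\sum_{i=s}^n\langle g_i,w_i-u\rangle\le \frac{D^2}2+D\|q_{s-1}\|-\sum_{i=s}^n\Big(\frac12\|d_i\|^2+\langle q_i,d_i\rangle\Big).$$

*Proof.* The optimality condition for the projection gives
$$2\langle \eta g_i-q_i+q_{i-1},w_i-u\rangle\le\|u-w_{i-1}\|^2-\|u-w_i\|^2-\|w_i-w_{i-1}\|^2 .$$
The right-hand sides sum to at most $D^2-\sum_{i=s}^n\|d_i\|^2$. Summation by parts gives
$$\sum_{i=s}^n\langle q_i-q_{i-1},w_i-u\rangle=-\langle q_{s-1},w_s-u\rangle-\sum_{i=s}^n\langle q_i,d_i\rangle .\qquad∎$$

**Optimistic gradient descent** is the case $q_i=\eta e_i$, that is, $w_i=\mathrm{Proj}_{\mathcal H}(w_{i-1}-\eta(m_i+e_{i-1}))$.

### 2.3 Matching pennies with an observer

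All our lower bounds for games use the following family.

**Definition 2 (observer game).** Fix $K\ge1$ and $\beta\in[-\frac12,\frac12]$. There are $K$ pairs of players $(x_a,y_a)$ and one observer $v$, all with actions in $[-1,1]$. The losses are
$$\ell_{x_a}=x_a(y_a-\beta),\qquad \ell_{y_a}=-x_ay_a,\qquad \ell_v=v\,\varphi(x),$$
where $\varphi(x):=\min_a|x_a|\cdot\prod_a\operatorname{sgn}x_a$. The start is **generic** if $|y_a^1-\beta|\ge\frac1{4K}$ for all $a$.

The function $\varphi$ is 1-Lipschitz. This is clear within an orthant, and if $x_ax_a'\le0$ for some $a$ then $|\varphi(x)|+|\varphi(x')|\le|x_a-x'_a|$. Hence Definition 1 holds with $D=2$, $G=\frac32$ and $L=1$. For $K=1$ the losses are multilinear, so the game is the mixed extension of a $2\times2\times2$ game.

The gate uses two maneuvers.

- To **push** a paired player whose current gradient is $g\ne0$, activate it alone until its action $w$ satisfies $-\operatorname{sgn}(g)\,w\ge\frac34$. The gradient is constant during the push. Each round adds at least $|g|/4$ to the player's regret against $u=-\operatorname{sgn}g$.
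- To **flip** a pair with $|x_a|\ge\frac34$, push $y_a$ and then push $x_a$. Both pushes have $|g|\ge\frac14$. Afterwards $x_a$ has changed sign, and again $|x_a|\ge\frac34$.

From a generic start, the gate first pushes every $x_a$ once. Between flips we then have $|\varphi|\in[\frac34,1]$. Thus the gate can choose the sign of the observer's next gradient, after seeing its frozen action, at the cost of at most one flip.

**Lemma 3 (choosing signs forces regret).** Let $R\ge1$. A player with actions $v_i\in[-1,1]$ incurs losses $\varphi_iv_i$, where the magnitudes $|\varphi_i|\in[\frac34,1]$ are arbitrary. An adversary who sees $v_i$ and picks the sign of $\varphi_i$ can make the regret reach $R$ within $\lceil12R^2\rceil$ rounds.

*Proof.* Let $S=\sum\varphi_i$ and $\Psi=\sum\varphi_iv_i+S^2/(6R)$, summed over the rounds so far. Give the next $\varphi$ the sign of $v+S/(3R)$, breaking ties arbitrarily. Then $\Psi$ increases by at least $\varphi^2/(6R)\ge1/(12R)$.

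The regret is $\sum\varphi_iv_i+|S|$, which is at least $\Psi+|S|/2$ whenever $|S|\le3R$. Stop when $|S|$ first reaches $2R$ or after $\lceil12R^2\rceil$ rounds, whichever comes first. At that time $|S|\le3R$, and either $|S|/2\ge R$ or $\Psi\ge R$. ∎

**Proposition 1 (the cube-root barrier).** Let $T\ge T_0$.

1. Optimistic gradient descent with $\eta=T^{-1/3}$ has interval gated-regret $O(T^{1/3})$, for fixed $N,D,G,L$.
2. In the observer game with $K=1$ and a generic start, a gate can force interval gated-regret $cT^{1/3}$ on some player, whatever the strategies.
3. Take $K=1$ and $\beta=\frac12$. If $x$ and $y$ run optimistic gradient descent from $0$ with any common step size $\eta$, then a gate can force $\max_jR_j(T)\ge cT^{1/3}$.

*Proof.* (1) Steps have length at most $3\eta G$, so each trajectory has $V\le3\eta GDT$. By Lemmas 1 and 2, the regret on any window is at most
$$\frac{D^2}{2\eta}+2GD+\frac\eta2\big(G^2+3\eta NL^2GDT\big).$$

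(2) While all interval regrets are below $R$, every push lasts fewer than $16R$ rounds. The gate therefore completes the strategy of Lemma 3 within $CR^3$ rounds. Take $R=cT^{1/3}$.

(3) If $\eta\le T^{-1/3}$, activate only $x$. Its gradient is $-\frac12$, and $x\le\frac12$ for at least $T^{1/3}/2$ rounds. Its regret is thus at least $T^{1/3}/8$.

Suppose instead that $\eta>T^{-1/3}$. After the first round of a push, every update is a plain projected gradient step with $|g|\ge\frac14$. So a push lasts at most $2+7/\eta$ rounds, and the gate can activate the observer $cT^{2/3}$ times with signs of its choice. Apply Lemma 3, and leave everyone inactive afterwards. ∎

Part 2 constrains any fast algorithm. It must sometimes accept polynomial regret on a window, and offset it by negative regret elsewhere.

## 3 Square Variation and No-Regret Learning

This section concerns a single learner. We rescale so that $D=G=1$.

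### 3.1 Traces

Let $w_1,w_2,\dots$ lie in a set of diameter at most 1, and let $d_i=w_{i+1}-w_i$. For each scale $k\ge3$ put
$$r_k=2^{-k},\qquad \alpha_k=2\ln k,\qquad \lambda_k=\frac{\alpha_k}{r_k},\qquad F_k(z)=\frac{\cosh(\lambda_k\|z\|)-1}{\lambda_k^2\sinh\alpha_k}.$$

**Definition 3 (traces and momentum).** The **trace** $z_i^k$ is zero if $16i<2^k$, and in particular if $i\le0$. Otherwise there are two cases.

- *Long step*, $\lambda_k\|d_i\|>\frac12$. Set $z^k_i=z^k_{i-2}$.
- *Short step*, $\lambda_k\|d_i\|\le\frac12$. Form $\tilde z=z^k_{i-2}+d_i$. Obtain $z_i^k$ by shrinking $\tilde z$ radially to length
$$\min\big\{r_k,\ (\|\tilde z\|-2\lambda_k\|d_i\|^2)_+\big\}.$$

The **momentum** is $b_i:=\sum_{k\ge3}\nabla F_k(z^k_{i-2})$.

A trace is a leaky record of recent displacement, clipped at radius $r_k$. Even and odd steps are recorded separately so that **$b_i$ depends only on $w_1,\dots,w_{i-1}$**. The momentum can therefore be used to choose $w_i$. Only $O(\log i)$ traces are nonzero.

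### 3.2 A pathwise inequality

Let $\Lambda_n:=\ln\log_2(16n)$.

**Lemma 4 (momentum pays for square variation).** For any $w_1,\dots,w_{n+1}$ in a set of diameter at most 1, the quantity
$$B:=\sum_{i=1}^n\big(7\|d_i\|^2+\langle b_i,d_i\rangle\big)$$
is nonnegative, and $V(w_1,\dots,w_{n+1})\le2+64\Lambda_nB$.

*Proof.* Define the *overflow* $\xi_i^k:=(\|\tilde z\|-2\lambda_k\|d_i\|^2-r_k)_+$ on short steps with $16i\ge 2^k$, and $\xi_i^k:=0$ otherwise. We show that $B$ controls the overflow, and that the overflow and the step lengths control $V$.

**Step 1: one scale, one round.** Drop the index $k$. We claim that
$$F(z_i)+\frac{\xi_i}\lambda\le F(z_{i-2})+\langle\nabla F(z_{i-2}),d_i\rangle+\frac{\|d_i\|^2}{\sinh\alpha}+\frac{\|d_i\|}{\lambda}\mathbf 1\big[\lambda\|d_i\|>\tfrac12\big].\tag{1}$$
This is trivial if $16i<2^k$. On a long step it holds because $\|\nabla F\|\le1/\lambda$ on the ball of radius $r$.

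For a short step, write $\psi=\cosh-1$, $f(z)=\psi(\lambda\|z\|)$, $a=\lambda\|\tilde z\|$ and $\sigma=\lambda^2\|d_i\|^2\le\frac14$. The Hessian of $f$ at $z$ has norm at most $\lambda^2\cosh(\lambda\|z\|)$. On the segment from $z_{i-2}$ to $\tilde z$, this is at most $\lambda^2e^{1/2}\cosh a\le2\lambda^2(1+\psi(a))$. Taylor's theorem gives
$$(1-\sigma)\psi(a)\le f(z_{i-2})+\langle\nabla f(z_{i-2}),d_i\rangle+\sigma .$$
Since $\psi'\ge\psi$ on $[0,\infty)$,
$$\psi\big((a-2\sigma)_+\big)\le e^{-2\sigma}\psi(a)\le(1-\sigma)\psi(a).$$
Finally, $(a-2\sigma)_+=\lambda\|z_i\|+\lambda\xi_i$, and $\lambda\|z_i\|=\alpha$ whenever $\xi_i>0$. By convexity,
$$f(z_i)+\lambda\xi_i\sinh\alpha\le\psi\big((a-2\sigma)_+\big).$$
Chaining the three displays and dividing by $\lambda^2\sinh\alpha$ proves (1).

**Step 2: total overflow.** We have
$$\sum_{k\ge3}\frac1{\sinh\alpha_k}\le\sum_{k\ge3}\frac2{k(k-1)}=1.$$
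Since $\lambda_{k+1}\ge2\lambda_k$, the last term of (1) sums over $k$ to at most $4\|d_i\|^2$. Now sum (1) over $i\le n$ and over $k$. The potentials telescope, start at zero and are nonnegative. Therefore
$$\sum_{i=1}^n\Big(2\|d_i\|^2+\sum_k\frac{\xi_i^k}{\lambda_k}\Big)\le B.\tag{2}$$
In particular $B\ge0$.

**Step 3: one interval.** Let $1\le s<t\le n+1$, and suppose that $\Delta:=\|w_t-w_s\|>1/s$. Choose $k$ with $\Delta/16<r_k\le\Delta/8$. Then $k\ge3$ and $2^k<16s$. So scale $k$ is running for all $i\ge s$, and $\alpha_k\le2\Lambda_n$. For these $i$,
$$\|d_i-(z^k_i-z^k_{i-2})\|\le2\lambda_k\|d_i\|^2+\xi^k_i .$$
Indeed, on a short step the left side is the length removed from $\tilde z$. On a long step it equals $\|d_i\|<2\lambda_k\|d_i\|^2$.

Sum over $s\le i<t$. The traces telescope to four terms, of total length at most $4r_k\le\Delta/2$. Hence
$$\frac\Delta2\le\sum_{i=s}^{t-1}\big(2\lambda_k\|d_i\|^2+\xi_i^k\big).$$
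Multiplying by $2\Delta<32r_k$ and using $r_k\lambda_k=\alpha_k$ yields
$$\Delta^2\le64\Lambda_n\sum_{i=s}^{t-1}\Big(2\|d_i\|^2+\frac{\xi_i^k}{\lambda_k}\Big).\tag{3}$$

**Step 4: any subsequence.** Its intervals $[s,t)$ are disjoint. Those with $\Delta\le1/s$ contribute at most $\sum_s s^{-2}<2$. By (2) and (3), the others contribute at most $64\Lambda_nB$. ∎

### 3.3 The algorithm

> **Algorithm 1: Steady.** For epochs $p=1,2,\dots$
>
> Set $\eta=2^{-p}$, and let $w_0$ be the last action played (any point of $\mathcal H$ if $p=1$). Reset the round counter and the traces, and set $e_0=b_0=0$. For $i=1,2,\dots$
> 1. Receive $m_i$, and compute $b_i$ from $w_1,\dots,w_{i-1}$.
> 2. Play $w_i=\mathrm{Proj}_{\mathcal H}\big(w_{i-1}-\eta(m_i+e_{i-1})+\tfrac1{28}(b_i-b_{i-1})\big)$.
> 3. Observe $g_i$. End the epoch if $\eta^2E>1$ or $\eta\,\mathrm{Reg}<-5$, where $E$ and $\mathrm{Reg}$ are computed over the current epoch.

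A round costs one projection, one linear optimization over $\mathcal H$, and logarithmically many vector operations.

The standard regret bound for optimistic algorithms [5] has a negative term consisting of the squared consecutive steps. Momentum upgrades that term to the full square variation.

**Proposition 2 (regret within an epoch).** After $n$ rounds of an epoch,
$$\eta\,\mathrm{Reg}\le\frac12+\eta^2E-\frac{\big(V(w_1,\dots,w_n)-2\big)_+}{1792\,\Lambda_n}.$$

*Proof.* The update is that of Lemma 2, with $s=1$ and $q_i=\eta e_i+b_i/28$. Fix $u$ and append $w_{n+1}:=u$ to the trajectory. This does not change $b_1,\dots,b_n$. Since $-\eta\langle e_i,d_i\rangle\le\eta^2\|e_i\|^2+\frac14\|d_i\|^2$, Lemma 2 gives
$$\eta\sum_{i=1}^n\langle g_i,w_i-u\rangle\le\frac12+\eta^2E-\frac B{28}.$$
Apply Lemma 4, noting that appending a point cannot decrease $V$. ∎

**Theorem 1 (optimal regret with little movement).** Let $\mathcal H$ have diameter at most $D$, and let the gradients and hints be arbitrary vectors of norm at most $G$. Over its first $n$ rounds, the rescaled Algorithm 1 satisfies
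$$\mathrm{Reg}\le10D\max\{G,\sqrt E\}\qquad\text{and}\qquad V(w_1,\dots,w_n)\le CD^2\Lambda_n\log_2(4n).$$

*Proof.* Take $D=G=1$. One round changes $\eta^2E$ by at most 1 and $\eta\,\mathrm{Reg}$ by at most $\frac12$. By the stopping rule and Proposition 2, throughout every epoch
$$\eta^2E\le2,\qquad-\tfrac{11}2\le\eta\,\mathrm{Reg}\le\tfrac52 .\tag{4}$$
Let $P$ be the epoch containing round $n$.

*Variation.* By (4) and Proposition 2, the square variation within each epoch is at most $2+8\cdot1792\,\Lambda_n$. A finished epoch $p<P$ has $4^p<4n$ or $5\cdot2^p<n$, so $P\le\log_2(4n)$. In any subsequence, at most $P-1$ increments cross a boundary between epochs, and each contributes at most 1. The bound follows.

*Regret.* The total regret is at most the sum of the regrets of the epochs. Let $p^*$ be the last epoch before $P$ that ended with $\eta^2E>1$, or $p^*=0$ if there is none. Then $2^{p^*}\le\max\{1,\sqrt E\}$, where $E$ now denotes the total error. By (4), epochs $1,\dots,p^*$ contribute at most $5\cdot2^{p^*}$.

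If $P=p^*+1$, then the last epoch contributes at most another $5\cdot2^{p^*}$. Otherwise, epochs $p^*+1,\dots,P-1$ all ended with negative regret. Epoch $P-1$ contributes less than $-5\cdot2^{P-1}$, which cancels the contribution of at most $\frac52\cdot2^P$ from epoch $P$. ∎

With zero hints the regret is at most $10DG\sqrt n$. Yet, for every $\epsilon$ simultaneously, the learner moves a distance $\epsilon D$ on at most $O(\epsilon^{-2}\log n\log\log n)$ disjoint time intervals.

**Remark 1 (the factor $\Lambda_n$ in Proposition 2 is necessary).** Consider perfect hints on $\mathcal H=[-\frac12,\frac12]$. Suppose a deterministic learner that sees $g_i$ before playing guarantees
$$\sum_{i\le n}g_i(w_i-u)\le1-\kappa V(w)$$
for all real $g_i$ and all $u\in\mathcal H$. Proposition 2 achieves this with $\kappa=1/(1792\Lambda_n)$, since its proof allows $\eta=1$ and unbounded gradients. We show that $\kappa\le C/\log\log n$.

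Let $M_1,\dots,M_n$ be a simple random walk with steps $\pm1/(20\lceil\sqrt n\rceil)$, stopped at $\pm\frac12$. By Kolmogorov's inequality, it is unstopped with probability at least $0.99$. The square variation of a $\pm1$ walk is almost surely asymptotic to $2n\ln\ln n$ [19, Theorem 1]. Hence $\mathbb E\sqrt{V(M)}\ge c\sqrt{\log\log n}$ for large $n$.

Since $\sqrt V$ is a seminorm, there is a vector $a=a(M)$ with $\sum a_iM_i=\sqrt{V(M)}$ and $\sum a_iw_i\le\sqrt{V(w)}$ for all $w$. Take $g_i=-2\sqrt\kappa\,\mathbb E[a_i\mid M_1,\dots,M_i]$ and $u=M_n$. As $w$ is adapted and $M$ is a martingale, taking expectations in the guarantee gives
$$2\sqrt\kappa\,\mathbb E\sqrt{V(M)}\le1+\mathbb E\big[2\sqrt{\kappa V(w)}-\kappa V(w)\big]\le2 .$$

## 4 The Optimal Gated-Regret

### 4.1 A fast rate under every gate

The variation bound in Theorem 1 does not depend on the quality of the hints. Each player is therefore stable whatever the others do, and no joint tuning of step sizes is required.

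**Theorem 2 (fast rates survive gating).** In Setting 1, suppose that player $j$ and its neighbors run Algorithm 1. For every gate and every $T\ge16$,
$$R_j(T)\le10DG+CLD^2\sqrt{|I_j|\,\log T\,\log\log T}.$$
The remaining players may behave arbitrarily. If the neighbors also behave arbitrarily, then $R_j(T)\le20DG\sqrt{T_j}$.

*Proof.* Up to repetitions, the actions held by a neighbor on rounds $1,\dots,T$ are the first $n\le T$ outputs of Algorithm 1. Repetitions do not affect square variation. By Theorem 1 and Lemma 1,
$$E\le G^2+CL^2D^2|I_j|\log T\log\log T.$$
Now apply the regret bound of Theorem 1. For the last claim, use $E\le4G^2T_j$ instead. ∎

**Corollary 1 (convergence to equilibrium).** Suppose all players run Algorithm 1. Let $\hat{\mathbb P}_j$ be the empirical distribution of play over the $T_j\ge1$ active rounds of $j$. Then
$$\mathbb E_{\hat{\mathbb P}_j}[\ell_j(w)]\le\min_{u\in\mathcal H_j}\mathbb E_{\hat{\mathbb P}_j}[\ell_j(u,w_{-j})]+\frac{10DG+CLD^2\sqrt{N\log T\log\log T}}{T_j}.$$

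*Proof.* Divide the bound of Theorem 2 by $T_j$. ∎

This is the coarse correlated equilibrium condition for gated games in [1], where gradient descent gives an error of order $DG/\sqrt{T_j}$.

### 4.2 A lower bound

A player can use past negative regret to resist a push, but only for a time proportional to its past activity. So every pair can be flipped logarithmically often.

**Theorem 3 (gating rules out constant regret).** Let $N\ge3$ and $T\ge\max\{T_0,N^3\}$, and fix the distribution of the initial joint action. There are an $N$-player smooth convex game, with $D=2$, $G=\frac32$ and $L=1$, and a gate such that, for all strategies,
$$\max_jR_j(T)\ge c\sqrt{N\log T}$$
with probability at least $\frac12$. If the initial action is deterministic, the bound holds surely. Once the initial action is chosen, the players may know the game, randomize and communicate freely. They are required only to keep their actions fixed while inactive.

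*Proof.* Use the observer game with $K=\lfloor(N-1)/2\rfloor\ge N/4$, adding a player with zero loss if $N$ is even. If $\beta$ is uniform on $[-\frac12,\frac12]$, then any given start is generic with probability at least $\frac12$, by a union bound. Hence some fixed $\beta$ makes the start generic with probability at least $\frac12$. Assume from now on that it is generic.

Set $R=\frac1{25}\sqrt{K\ln T}$, which is at least 1 for large $T_0$, and set $M=\lceil12R^2\rceil\le13R^2$. The gate first pushes each $x_a$. It then plays the strategy of Lemma 3 against the observer. Whenever the sign of $\varphi$ has to change, it flips the next pair in cyclic order. As soon as some player's gated-regret reaches $R$, it leaves everyone inactive for good.

Suppose this has not happened by round $T$. We count the rounds that can have elapsed.

- The observer has been active fewer than $M$ times, by Lemma 3. So at most $\lceil M/K\rceil$ flips of each pair have begun.
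- The initial push of $x_a$ adds at least $1/(16K)$ to its regret per round, and so lasts fewer than $16KR$ rounds.
- Consider a later push, of a player with $n$ previous active rounds, that has lasted $s$ rounds. Against the comparator of this push, each previous round contributed at least $-3$. Thus $s/16-3n<R$, and so $(n+s)+R\le49(n+R)$.

Each paired player has therefore been active at most $17KR\cdot49^{\lceil M/K\rceil}$ times. Exactly one player is active on each round, so
$$T\le M+34K^2R\cdot49^{\lceil M/K\rceil}.$$
But $49^{M/K}\le T^{13\ln(49)/625}\le T^{1/12}$, and $K\le T^{1/3}$. The right-hand side is then $O(T^{11/12}\sqrt{\log T})$, a contradiction for large $T_0$. ∎

For $N=3$ the game is finite, with two actions per player. Without a gate, the algorithms of [9–11] have bounded regret on it.

### 4.3 Losses that depend on the active set

Under dropout or conditional computation, the gate changes the losses themselves. If it can do so after the players have committed, no fast rate is possible. Give one player the loss $w_1$ or $-w_1$ according to whether a second player is active; Lemma 3 then forces regret $c\sqrt T$. It suffices, however, to tell each player its own loss function just before it acts.

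> **Setting 2: Announced gates.** On rounds $t=1,2,\dots$
> 1. The gate picks $\mathcal A^t$. It gives each $j\in\mathcal A^t$ a private loss $\ell^t_j:\prod_{j'\in\mathcal A^t}\mathcal H_{j'}\to\mathbb R$ satisfying Definition 1.
> 2. The active players choose their actions simultaneously, and then observe each other's actions.
> 3. Inactive players observe nothing and affect nobody.

Learning separately for each active set could require exponentially many learners. One per player is enough.

**Corollary 2 (announced gates).** In Setting 2, Algorithm 1 with suitable hints gives every player gated-regret at most
$$10DG+CLD^2\sqrt{N\log T\log\log T}\qquad(T\ge16),$$
however the active sets and the losses vary.

*Proof.* Player $j$ remembers the last action it saw from each player $j'$, itself included, starting from an arbitrary point of $\mathcal H_{j'}$. Its hint is $\nabla_j\ell_j^t$ evaluated at the remembered actions of the players in $\mathcal A^t$.

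The rounds on which both $j$ and $j'$ are active form a subsequence of the rounds of $j'$. Hence $E\le L^2\sum_{j'}(D^2+V_{j'})$, where $V_{j'}$ is the square variation of the actions of $j'$. Apply both parts of Theorem 1. ∎

## 5 Conclusion

Gating raises the optimal regret in smooth games to $\sqrt{N\log T}$, up to a doubly logarithmic factor. The relevant notion of stability is square variation, because it is unaffected by the gate's choice of observation times. A learner can keep its square variation nearly logarithmic while losing only a constant factor in its regret bound. Remark 1 shows that the $\log\log$ factor cannot be removed from our key inequality. Whether a gate can force that factor in a game remains open.
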